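# Successor Features of a Single Source Solve Every Feature-Linear Change of Dynamics in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor features let an agent solve new rewards in a fixed environment by choosing a task vector. When the dynamics also change, existing transfer guarantees lose an amount that grows with the distance between the transition kernels. We show that only the part of the change outside the span of the features need be paid for. If the difference of the kernels is linear in $d$ features, however large it is, the frozen successor features of one source already contain an optimal target policy. Our main result is an algorithm that finds an $\varepsilon$-optimal one from sampled transitions in polynomial time. With effective horizon $H$ and data of coverage $\kappa$, it makes $O(\kappa H^3\log(2H/\varepsilon))$ queries to the source model and uses $\tilde O(\kappa dH^4/\varepsilon^2+\kappa^2dH^7)$ transitions. It does no planning and no retraining. We prove that the leading term of the sample size and the tolerance to non-linear change are optimal. Without coverage, exponentially many operations can be necessary.

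## 1. Introduction

Transfer in reinforcement learning (RL) aims to reuse the work spent on earlier tasks. Successor features (SFs) do this for tasks that share their dynamics and whose rewards are linear in given features (Dayan, 1993; Barreto et al., 2017). Universal SFs go further and store a policy for every task vector (Borsa et al., 2019; Touati et al., 2023). A new reward is then solved by one regression and one query.

Several works extend SFs to changed dynamics. Zhang et al. (2017) posit a linear map from source SFs to target SFs. Abdolshah et al. (2021) treat source SFs as noisy observations of target SFs in a Gaussian Process (GP), and then apply Generalised Policy Improvement (GPI). Nikulski et al. (2026) add dynamics parameters to the representation. The last two papers bound the transfer loss, but both bounds contain a distance between kernels that target data cannot remove. Other methods train across many dynamics (Bobrin et al., 2025), learn features of the residual dynamics (Ma et al., 2024), or refit value functions using density ratios (Chen et al., 2026).

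A second line of work compensates for a wrong model by changing the reward (Gros & Zanon, 2020; Eysenbach et al., 2021). The closest to ours is operator splitting value iteration (Rakhsha et al., 2022), which repeatedly solves the wrong model with a corrected reward. Its contraction guarantee needs a model error of order $1-\gamma$, and it can diverge otherwise. A later variant avoids divergence by planning in modified dynamics (Rakhsha et al., 2024), which a frozen SF model cannot do. Piray & Daw (2021) handle local changes by a matrix identity in the special class of linearly solvable problems. Sikchi et al. (2025) search over task vectors empirically. *To our knowledge, no efficient method is known that obtains a near-optimal policy from frozen source SFs after a large change of dynamics.*

We give such a method whenever the *difference* of the two kernels is close to linear in the features. The kernels themselves are arbitrary and may have disjoint supports. The right task vector solves a non-smooth fixed-point equation in $d$ unknowns, and the difficulty is to solve it without exhaustive search. Our algorithm keeps a GPI-style maximum of source value functions that is a lower bound for the target. Each new policy is admitted on only a small fraction of the observed states, which makes its correction computable by a contraction. Our contributions are:

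- An exact account of when source SFs represent the target (Theorem 1);
- A polynomial-time transfer algorithm with no restriction on the size of the change, which tolerates approximate SFs and approximate linearity (Theorem 2); and,
- Lower bounds showing that its leading sample term and its tolerance to non-linearity are optimal (Theorem 3), and that coverage cannot be dropped (Theorem 4).

## 2. Background

### 2.1 Reinforcement Learning

The state space $\mathcal S$ and action space $\mathcal A$ are finite, but their sizes appear in none of our upper bounds. We write $x=(s,a)$, fix $\gamma\in(0,1)$, and set $H=1/(1-\gamma)$. For a kernel $P$ and a function $g$ on states, $Pg(x)$ is the expectation of $g$ at the next state. Inequalities between functions are pointwise.

The source has kernel $P_S$. The target has kernel $P_T$ and mean reward $r$ with $|r|\le1$. Its Bellman operators are

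$$B_T^\pi g(s)=(r+\gamma P_Tg)(s,\pi(s)),\qquad B_Tg(s)=\max_a\,(r+\gamma P_Tg)(s,a),$$

with fixed points $V_T^\pi$ and $V_T^*$. A policy is $\varepsilon$-optimal if $V_T^\pi\ge V_T^*-\varepsilon$.

Every Bellman operator $B$ is monotone and satisfies $B(g+c)=Bg+\gamma c$ for constants $c$. Applying this with $c=\max(g-g')$ gives the comparison principle

$$g\le Bg+\alpha,\quad Bg'\le g'+\alpha'\quad\Longrightarrow\quad g-g'\le H(\alpha+\alpha').\tag{1}$$

### 2.2 Successor Features

Let $\phi(x)\in\mathbb R^d$ be features that span $\mathbb R^d$, and put $\|w\|=\max_x|\phi(x)^\top w|$. The source SFs of $\pi$ are $\psi_S^\pi(x)=\mathbb E^\pi[\sum_{t\ge0}\gamma^t\phi(x_t)\mid x_0=x]$, and $\psi_T^\pi$ is defined likewise in the target. We write $\psi_S^\pi(s)$ for $\psi_S^\pi(s,\pi(s))$. Let $B_w^\pi$ and $B_w$ be the Bellman operators of the source with reward $\phi^\top w$.

We model a trained SF network as a *library* of $N$ entries $(\pi,\psi)$, where $\pi$ is a policy and $\psi:\mathcal S\to\mathbb R^d$. A *query* at a task vector returns one entry, which can be evaluated at any state. The library has *accuracy* $\varepsilon_\psi\le1$ if, whenever $\|v\|\le70H$:

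- **(L1)** every entry satisfies $\|\psi^\top v-B_v^\pi(\psi^\top v)\|_\infty\le\varepsilon_\psi$;
- **(L2)** the entry returned at $v$ satisfies $B_v(\psi^\top v)\le\psi^\top v+\varepsilon_\psi$.

These are bounds on the temporal-difference errors used to train SFs. Applying (L1) with $\|v\|=70H$ and rescaling gives

$$\|\psi^\top v\|_\infty\le2H\|v\|\quad\text{for every entry and every }v.\tag{2}$$

*Exact universal SFs* return a source-optimal policy for $v$ together with its true SFs. They give a library of any accuracy once queries are rounded to a grid (Remark 1). Since $N$ is then exponential in $d$, the library cannot be enumerated.

## 3. Method

Let $D=P_T-P_S$. We measure dissimilarity modulo the features. Define $\beta$ as the least number such that $r$, and every $Dg$ with $\|g\|_\infty\le1$, lie within $\beta$ in sup norm of $\{\phi^\top w:w\in\mathbb R^d\}$.

Thus $\beta=0$ exactly when $r=\phi^\top u$ and $Dg=\phi^\top Mg$ for a vector $u$ and a linear map $M$. We call such a change *feature-linear*. Examples include:

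- arbitrary changes at a set of pairs whose indicators are among the features;
- arbitrary changes to the laws $\mu_j$, when the agent is relocated according to $\mu_j$ with probability $\phi_j(x)$;
- any two linear MDPs with features $\phi$ (Jin et al., 2020).

The definition also covers GP-type assumptions. Suppose $r$ and these functions $Dg$ have norm at most $C_0$ in the reproducing kernel Hilbert space of a GP. Take the kernel sections at $d$ points as features. Then $\beta$ is at most $C_0$ times the largest posterior standard deviation given noiseless observations at those points (Kanagawa et al., 2018).

**Data.** Fix pairs $x_1,\dots,x_n$, with repetition allowed. Independently for each $i$, we observe a target reward $r_i\in[-1,1]$ of mean $r(x_i)$, a target successor $s_i^T\sim P_T(x_i)$, and a source successor $s_i^S\sim P_S(x_i)$. Put $\Sigma=\frac1n\sum_i\phi(x_i)\phi(x_i)^\top$. The data have *coverage* $\kappa$ if

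$$\phi(x)^\top\Sigma^{-1}\phi(x)\le\kappa\quad\text{for all }x.$$

Necessarily $\kappa\ge d$. If the pairs can be chosen and $n\ge d(d+1)$, rounding the optimal design of Kiefer & Wolfowitz (1960) gives $\kappa=2d$.

For a function $g$ on states, define the least-squares task vector

$$W(g)=\Sigma^{-1}\frac1n\sum_i\phi(x_i)\big[r_i+\gamma g(s_i^T)-\gamma g(s_i^S)\big]=W(0)+\gamma\hat Mg,$$

which also defines the linear map $\hat M$. The reward $\phi^\top W(g)$ estimates $r+\gamma Dg$. Under that reward, a source backup of $g$ imitates a target backup of $g$.

Let $\rho$ be the empirical distribution of the $2n$ recorded successors, and write $\rho(g)$ for the mean of $g$. Since $|\phi(x)^\top\Sigma^{-1}\phi(x_i)|\le\kappa$,

$$\|\hat Mg\|\le2\kappa\,\rho(|g|).\tag{3}$$

**Algorithm.** We seek $w$ with $W(\psi^\top w)\approx w$, where $\psi$ is the entry returned at $w$. The algorithm maintains a function $L$, which is a maximum of shifted source value functions. Given $L$, an entry $\psi$ and a vector $v$, set $\eta=1/(32\kappa H)$ and

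$$c_v=\min\{c\ge0:\ \rho\{\psi^\top v-c>L\}\le\eta\},\qquad G_v=\max\{L,\ \psi^\top v-c_v\}.$$

In words, the new value function is lowered until it beats $L$ on at most an $\eta$ fraction of the recorded states.

**Algorithm 1. Transfer by Task-Vector Correction.**

1. Set $\xi=\varepsilon/(4H)$ and $t=\lceil\log_2(3600H^2/\xi)\rceil$. Set $R=2$ and $w=0$, and query $w$ to get $(\pi,\psi)$.
2. While $R>\xi$, run one *epoch*:
   1. Set $L\leftarrow\psi^\top w-2HR$.
   2. Repeat the following *round* until it raises $\rho(L)$ by less than $R/(240\kappa H^2)$:
      - Set $w\leftarrow W(L)$ and query $w$ to get $(\pi,\psi)$.
      - Starting from $v=w$, apply $v\leftarrow W(G_v)$ a total of $t$ times.
      - Set $L\leftarrow\max\{L,\ \psi^\top v-\gamma c_v\}$.
   3. Set $R\leftarrow R/2$.
3. Return $\pi$.

Functions are stored only at the $2n$ recorded states. The offset is $c_v$ when $v$ is fitted but $\gamma c_v$ when $L$ is updated, and this difference forces progress.

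### 3.1 Theoretical Analysis

We first show that the source model contains the answer (Theorem 1). We then bound the regression error (Lemma 1) and show that each epoch halves the fixed-point residual (Lemma 2). Together the lemmas give the main guarantee (Theorem 2).

#### Theorem 1

*If $\beta=0$, then:*

*(a) the optimal action-value function of the target equals that of the source with task vector $w^*=u+\gamma MV_T^*$;*

*(b) for every policy $\pi$ there is a matrix $A^\pi$ with $\psi_T^\pi(x)=A^\pi\psi_S^\pi(x)$ for all $x$.*

*Conversely, suppose (b) holds, and the target value functions of all policies and all feature-linear rewards, together with the constants, span $\mathbb R^{\mathcal S}$. Then $D=\phi^\top M$ for some linear map $M$.*

**Proof:** For all $u'$ and $g$,

$$\phi^\top u'+\gamma P_Tg=\phi^\top(u'+\gamma Mg)+\gamma P_Sg.$$

Taking $u'=u$ and $g=V_T^*$ shows that $V_T^*$ solves the source optimality equation for $w^*$, which gives (a). Now let $g$ be the target value of $\pi$ for reward $\phi^\top u'$. The same identity shows that its action values are the source action values for the task $u'+\gamma Mg$. This task is linear in $u'$, which gives (b).

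For the converse, (b) says that the target action values for $u'$ equal the source action values for $(A^\pi)^\top u'$. They therefore share a state value $g$. Subtracting the two Bellman equations gives $\gamma Dg=\phi^\top((A^\pi)^\top u'-u')$. Finally, $D$ annihilates constants. ∎

The identity in this proof is the reward correction of Rakhsha et al. (2022). Under the spanning condition, Theorem 1 shows that the linear-map hypothesis of Zhang et al. (2017) is equivalent to a feature-linear change.

Theorem 1 does not say how to find $w^*$. The natural iteration $w\leftarrow w+\alpha(W(\psi^\top w)-w)$ can fail for every step size $\alpha>0$, even with noiseless data. Take a ring of six states with one action and one-hot features. Let the source move clockwise and the target anticlockwise. The iteration then has eigenvalue $1-\alpha\bar z/z$, where $z=1-\gamma e^{i\pi/3}$. For $\gamma\ge3/4$ the real part of $\bar z/z$ is negative, so this eigenvalue has modulus above one.

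Call $\psi^\top v-c$ a *piece* if $\psi$ is in the library, $\|v\|\le70H$ and $0\le c\le250H^2$. Let $\mathcal G_k$ be the set of differences of two functions, each a maximum of at most $k$ pieces. Let $\mathcal E(k,\theta)$ be the event that

$$\|\phi^\top W(0)-r\|_\infty\le\theta,\qquad\|\phi^\top\hat Mg-Dg\|_\infty\le\theta(\|g\|_\infty+\xi)\quad\text{for all }g\in\mathcal G_k.$$

#### Lemma 1

*Let $\theta,\xi\in(0,1]$ and $\delta\in(0,\frac12]$. For an absolute constant $C$, the event $\mathcal E(k,\theta)$ has probability at least $1-\delta$ whenever*

$$\beta\le\frac{\theta}{8\sqrt\kappa},\qquad n\ge\frac{C\kappa k}{\theta^2}\Big(\log\frac N\delta+d\log\frac{2\kappa H}{\theta\xi}\Big).$$

**Proof:** See the supplementary material.

#### Lemma 2

*Let $J=\lfloor1200\kappa H^3\rfloor+2$ and $\theta=1/(1500H^2)$. Assume $\mathcal E(J,\theta)$ and $\varepsilon_\psi\le\xi/(300H)$. Suppose an epoch starts with $R\in(\xi,2]$ and*

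$$\|W(\psi^\top w)-w\|\le R,\qquad\|w\|\le22H(2-R),\tag{4}$$

*where $\psi$ is the entry returned at $w$. Then the epoch ends within $J-1$ rounds, and its final $w$ and $\psi$ satisfy (4) with $R/2$ in place of $R$.*

**Proof:** The full proof is in the supplementary material. It has three parts. The map $v\mapsto W(G_v)$ is a contraction, because $G_v$ differs from $L$ on few recorded states. The new piece satisfies a target Bellman inequality, so $L$ stays bounded above. Finally, the residual is at most $96\kappa H^2$ times the increase of $\rho(L)$, plus $R/10$.

Lemma 2 needs only a *relative* accuracy $\theta$, which does not depend on $\varepsilon$. The complicated functions $L$ therefore affect only a lower-order term of the sample size. Recentring a monotone iteration in this way follows Sidford et al. (2018). The offset resembles the retirement reward of Whittle (1980). The restricted update is in the spirit of Kakade & Langford (2002), although it limits the set of states changed rather than the action probabilities.

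#### Theorem 2

*There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $\iota=\log(N/\delta)+d\log(2\kappa H/\varepsilon)$. Suppose*

$$\beta\le\frac{\varepsilon}{C\sqrt\kappa H^2},\qquad\varepsilon_\psi\le\frac{\varepsilon}{CH^2},\qquad n\ge C\kappa\iota\Big(\frac{H^4}{\varepsilon^2}+\kappa H^7\Big).$$

*Then, with probability at least $1-\delta$, Algorithm 1 returns a library policy that is $\varepsilon$-optimal in the target at every state. It makes $O(\kappa H^3\log(2H/\varepsilon))$ queries and evaluates each returned $\psi$ at $2n$ states. It uses $O(nd\kappa H^3\log^2(2H/\varepsilon))$ further arithmetic operations.*

**Proof:** See the supplementary material.

The distance between $P_T$ and $P_S$ does not appear. With exact universal SFs, Remark 1 gives $\iota=\tilde O(d)$. With a chosen design as well, $\tilde O(d^2H^4/\varepsilon^2+d^3H^7)$ transitions and $\tilde O(dH^3)$ queries suffice. The output is a single frozen source policy, so deployment costs no more than it does after a change of reward.

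## 4. Hard Environments

We use two families of environments to test the requirements of Theorem 2. Learners may be randomised and output a stationary policy, which may be stochastic. Both proofs are in the supplementary material.

### 4.1 Limited Data and Non-Linear Change

#### Theorem 3

*Let $d\ge2$, $\kappa\ge d$ and $\gamma\ge\frac12$, and let $n$ be a multiple of $d$. There are a source, features, a state $s_0$ and pairs $x_1,\dots,x_n$ of coverage $\kappa$ such that the following hold for every learner that knows the source and sees the data.*

*(a) If $n\ge\kappa dH^2$, there is a target with $\beta=0$ on which the loss at $s_0$ is at least $H^2\sqrt{\kappa d/n}/100$ with probability at least $1/7$.*

*(b) If $0<\beta_0\le1/(H\sqrt\kappa)$, there is a target with $\beta\le\beta_0$ on which the loss at $s_0$ is at least $H^2\sqrt\kappa\,\beta_0/9$ with probability at least $1/2$.*

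Among data sets of coverage $\kappa$, the term $\kappa dH^4/\varepsilon^2$ is therefore optimal up to logarithms. The condition on $\beta$ is optimal up to a constant. The factor $\sqrt\kappa$ in (b) is the extrapolation effect known from misspecified linear models (Du et al., 2020; Lattimore et al., 2020).

### 4.2 Exploration without Coverage

One might hope that the library could also be used to collect the data. Consider a learner with three kinds of unit-cost operation:

- query exact universal SFs at a task vector;
- inspect the features and the source transition law of any pair;
- take one step in the target, continuing its current trajectory or restarting from $s_0$.

#### Theorem 4

*For $\gamma=\frac12$ and every $d\ge2$, there is a finite family of three-state instances with $\beta=0$ and the following property. For every learner using $q$ operations, there is an instance on which its output is $\frac12$-optimal at $s_0$ with probability at most $(q+2)e^{-(d-1)/72}$. One fixed set of $d$ pairs has coverage $2d$ in every instance.*

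These instances have exponentially many actions, which does not affect Theorem 2. Target samples at $d$ known pairs thus reduce the cost from exponential to polynomial.

## 5. Conclusion

A change of dynamics that is linear in the features can be undone by a change of task vector, and that vector can be found in polynomial time from a frozen SF model. The part of the change outside the features sets the unavoidable loss.

The guarantee needs covering data, source transitions at the same pairs, and uniformly accurate SFs. A change in a few physical parameters need not be close to feature-linear for a given feature map. We do not claim that the number of queries or the term $\kappa^2dH^7$ is optimal, and we have not evaluated the algorithm experimentally.

## 6. Supplementary Materials

### 6.1 Proofs for the Algorithm

#### Remark 1

*Exact universal SFs give a library of accuracy $\varepsilon_\psi$ with $\log N=O(d\log(2\kappa H/\varepsilon_\psi))$.*

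**Proof:** We have $\|\Sigma^{1/2}v\|_2\le\|v\|\le\sqrt\kappa\,\|\Sigma^{1/2}v\|_2$. Round $\Sigma^{1/2}v$ to the cubic grid of spacing $\varepsilon_\psi/(H\sqrt{\kappa d})$. This gives $\bar v$ with $\|v-\bar v\|\le\varepsilon_\psi/(2H)$, and the ball $\|v\|\le70H$ uses the stated number of grid points.

Return the exact entry for $\bar v$. Then (L1) holds with no error. Exact SFs satisfy $\|\psi^\top y\|_\infty\le H\|y\|$, and $1+\gamma H=H$. Hence

$$B_v(\psi^\top v)\le B_{\bar v}(\psi^\top\bar v)+H\|v-\bar v\|=\psi^\top\bar v+H\|v-\bar v\|\le\psi^\top v+\varepsilon_\psi,$$

which is (L2). ∎

#### Proof of Lemma 1

Fix $g$ with $\|g\|_\infty\le1$, and write $Dg=\phi^\top m+h$ with $\|h\|_\infty\le\beta$. Let $z_i=g(s_i^T)-g(s_i^S)-Dg(x_i)$. These variables are independent and centred, and each lies in an interval of length $4$. By Cauchy–Schwarz,

$$\|\hat Mg-m\|\le\sqrt\kappa\,\Big\|\frac1n\sum_i\Sigma^{-1/2}\phi(x_i)\,(h(x_i)+z_i)\Big\|_2.$$

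The matrix with rows $n^{-1/2}\phi(x_i)^\top\Sigma^{-1/2}$ has orthonormal columns. So $h$ contributes at most $\beta$ to the Euclidean norm. By Hoeffding's inequality, the noise part exceeds $\tau$ along a fixed unit vector with probability at most $e^{-n\tau^2/8}$. Take a $\frac12$-net of the sphere of size at most $5^d$, and then rescale $g$. For any fixed $g$, with probability at least $1-\delta'$,

$$\|\phi^\top\hat Mg-Dg\|_\infty\le\Big[(1+\sqrt\kappa)\beta+\sqrt{32\kappa(2d+\log(1/\delta'))/n}\Big]\|g\|_\infty.\tag{5}$$

The same argument bounds $\|\phi^\top W(0)-r\|_\infty$ by the bracket.

Let $\alpha=\theta\xi/(5\kappa)$. Discretise each $v$ to precision $\alpha/(8H)$ in $\|\cdot\|$, and each $c$ to precision $\alpha/4$. By (2), this gives an $\alpha$-net of $\mathcal G_k$ in sup norm whose size has logarithm at most

$$2k\big[\log N+(d+1)\log(1+1200H^2/\alpha)\big].$$

Apply (5) to the net and to the reward with a union bound. Under the hypotheses, the bracket is at most $\theta/2$.

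Every function $f$ satisfies $\|\hat Mf\|\le2\kappa\|f\|_\infty$ by (3), and $\|Df\|_\infty\le2\|f\|_\infty$. So for any $g\in\mathcal G_k$ the error is at most

$$\tfrac\theta2(\|g\|_\infty+\alpha)+(2\kappa+2)\alpha\le\theta(\|g\|_\infty+\xi).\qquad∎$$

#### Proof of Lemma 2

Let $w_0$ be the task vector at the start of the epoch, and let $V_0=\psi^\top w_0$ for the entry returned at $w_0$. Put $\zeta=R/(100H)$, so that $\varepsilon_\psi\le\zeta/3$. On $\mathcal E(J,\theta)$,

$$\|\hat Mg\|\le3\|g\|_\infty+\theta\xi\qquad\text{for }g\in\mathcal G_J.\tag{6}$$

**A reference environment.** Let $\bar B$ be the Bellman optimality operator with kernel $P_T$ and reward $\bar r=\phi^\top W(V_0)-\gamma DV_0$. For any $g$,

$$\big(\phi^\top W(g)+\gamma P_Sg\big)-\big(\bar r+\gamma P_Tg\big)=\gamma(\phi^\top\hat M-D)(g-V_0).$$

Hence $\bar BV_0=B_{W(V_0)}V_0$, and

$$\|B_{W(g)}g-\bar Bg\|_\infty\le\theta(\|g-V_0\|_\infty+\xi)\qquad\text{whenever }g-V_0\in\mathcal G_J.\tag{7}$$

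By (4), (L1) and (L2),

$$\|\bar BV_0-V_0\|_\infty\le R+\varepsilon_\psi\le2R.\tag{8}$$

**The invariant.** We show by induction that at the start of round $j$ we have $j\le J-1$, the function $L$ is a maximum of $j$ pieces, and

$$V_0-2HR\le L\le\bar BL+\zeta.\tag{9}$$

For $j=1$ we have $L=V_0-2HR$. By (8), $\bar BL\ge V_0-2R-2\gamma HR=L$, so (9) holds.

Whenever (9) holds, (1) and (8) give

$$-2HR\le L-V_0\le H(2R+\zeta)\le3HR.\tag{10}$$

Consider round $j$. Let $w=W(L)$, let $(\pi,\psi)$ be the entry returned, and put $V=\psi^\top w$.

**Step 1: the inner iteration converges.** By (4), (6) and (10),

$$\|w-w_0\|\le9HR+\theta\xi+R\le11HR.$$

Thus $\|w\|\le22H(2-R/2)\le44H$. By (2) and (10), $\|V\|_\infty\le88H^2$ and $\|L\|_\infty\le94H^2$.

The offset $c_v$ is 1-Lipschitz in $\psi^\top v$ for the sup norm. So (2) gives $\|G_v-G_{v'}\|_\infty\le4H\|v-v'\|$. Each of $G_v$ and $G_{v'}$ equals $L$ outside a set of $\rho$-mass at most $\eta$. By (3),

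$$\|W(G_v)-W(G_{v'})\|\le2\kappa\cdot2\eta\cdot4H\|v-v'\|=\tfrac12\|v-v'\|.$$

The first step has length $\|W(G_w)-W(L)\|\le2\kappa\eta\|V-L\|_\infty\le12H$.

Let $v$ be the final iterate, and write $c=c_v$, $G=G_v$ and $U=\psi^\top v$. We obtain

$$\|v\|\le68H,\qquad c\le\|U-L\|_\infty\le230H^2,\qquad\|W(G)-v\|\le12H\,2^{-t}\le\zeta/3.\tag{11}$$

Therefore $G$ and the updated function $L'=\max\{L,U-\gamma c\}$ are maxima of $j+1\le J$ pieces. Also $L\le G\le L'$.

**Step 2: the update preserves (9).** Let $\Delta=\|G-V_0\|_\infty$. Using (L1), then $U-c\le G$, then (11), and then (7),

$$\begin{aligned}U-\gamma c&\le B_v^\pi(U-c)+\zeta/3\\&\le B_vG+\zeta/3\\&\le B_{W(G)}G+2\zeta/3\\&\le\bar BG+2\zeta/3+\theta(\Delta+\xi).\end{aligned}\tag{12}$$

Also $L\le\bar BL+\zeta\le\bar BG+\zeta$. Hence $G\le\bar BG+\zeta+\theta(\Delta+\xi)$. By (1) and (8),

$$G-V_0\le H(2R+\zeta+\theta\xi+\theta\Delta)\le3HR+\Delta/4.$$

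Since $V_0-G\le2HR$, it follows that $\Delta\le4HR$. Thus $\theta(\Delta+\xi)\le5\theta HR=\zeta/3$. Substituting this in (12) gives $L'\le\bar BG+\zeta\le\bar BL'+\zeta$.

So $L'$ satisfies (9), and hence (10).

**Step 3: a small increase implies a small residual.** By (7), (9) and (10), $L\le B_wL+4\zeta/3$. By (L2), $B_wV\le V+\zeta/3$. Then (1) gives

$$L-V\le2H\zeta=R/50.$$

Put $p=\rho(G-L)$. By (3), $\|W(G)-w\|\le2\kappa p$. Combining this with (11) and (2),

$$\|U-V\|_\infty\le2H(2\kappa p+\zeta/3)=4H\kappa p+R/150.$$

Since $V-G=\min\{V-L,\ V-U+c\}$, the last two displays give

$$\|V-G\|_\infty\le4H\kappa p+c+R/150+R/50.$$

Now $V-G\in\mathcal G_J$, so (6) yields

$$\|W(V)-w\|\le\|\hat M(V-G)\|+\|W(G)-w\|\le14H\kappa p+3c+R/10.\tag{13}$$

If $c>0$, minimality of $c$ implies $\rho\{U-c\ge L\}>\eta$. On this set $L'-G=(1-\gamma)c=c/H$. Hence, whether or not $c>0$,

$$\rho(L'-L)\ge p+\frac{c}{32\kappa H^2}.$$

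Together with (13), this gives

$$\|W(V)-w\|\le96\kappa H^2\rho(L'-L)+R/10.$$

If the epoch ends in this round, the right side is at most $0.4R+0.1R=R/2$. With the bound on $\|w\|$ from Step 1, this is (4) for $R/2$.

**Step 4: counting rounds.** Every round that does not end the epoch raises $\rho(L)$ by at least $R/(240\kappa H^2)$. By (10), the total increase is at most $5HR$. So there are at most $J-2$ such rounds. This gives $j+1\le J-1$ whenever round $j+1$ starts, and completes the induction. ∎

#### Proof of Theorem 2

Let $\theta_1=\varepsilon/(32H^2)$. For $C$ large enough, Lemma 1 shows that $\mathcal E(J,\theta)$ and $\mathcal E(1,\theta_1)$ both hold with probability at least $1-\delta$. The first event needs $O(\kappa^2H^7\iota)$ samples and the second needs $O(\kappa H^4\iota/\varepsilon^2)$. We may also assume $\varepsilon_\psi\le\xi/(300H)$.

Initially $w=0$ and $\|W(0)\|\le1+\theta\le2$, so (4) holds with $R=2$. By Lemma 2, the algorithm stops after $O(\log(2H/\varepsilon))$ epochs of fewer than $J$ rounds each. Each inner step costs $O(nd)$ operations, using linear-time selection for $c_v$. Preprocessing costs $O(nd^2)$, and $d\le\kappa$. This proves the resource bounds.

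At termination, $V=\psi^\top w$ satisfies $\|W(V)-w\|\le\xi$. We have

$$(\phi^\top w+\gamma P_SV)-(r+\gamma P_TV)=\phi^\top(w-W(V))+(\phi^\top W(0)-r)+\gamma(\phi^\top\hat M-D)V.$$

Since $V\in\mathcal G_1$, the sup norm of this expression is at most $\xi+\theta_1(2+\|V\|_\infty)$. Put

$$\alpha=\varepsilon_\psi+\xi+\theta_1(2+\|V\|_\infty).$$

By (L1) and (L2), $\|V-B_T^\pi V\|_\infty\le\alpha$ and $B_TV\le V+\alpha$. By (1),

$$\|V-V_T^\pi\|_\infty\le H\alpha,\qquad V_T^*-V\le H\alpha.$$

The first inequality gives $\|V\|_\infty\le H+H\alpha\le\frac32H+\frac14\|V\|_\infty$, so $\|V\|_\infty\le2H$. Therefore

$$\alpha\le\varepsilon_\psi+\frac{\varepsilon}{4H}+\frac{\varepsilon}{8H}\le\frac{\varepsilon}{2H},$$

and $V_T^*-V_T^\pi\le2H\alpha\le\varepsilon$. ∎

### 6.2 Proofs for the Hard Environments

#### Proof of Theorem 3

Let $m=d-1$ and $\lambda=\sqrt{\kappa/(dm)}$, so that $\sqrt{\kappa/2}\le\lambda m\le\sqrt\kappa$. The states are $s_0,q_1,\dots,q_m,s_+,s_-$, and the actions are $a\in\{\pm1\}^m$. With $e_i$ the coordinate vectors, the features are

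$$\phi(q_i,a)=e_i,\qquad\phi(s_+,a)=e_d,\qquad\phi(s_-,a)=0,\qquad\phi(s_0,a)=\lambda(a,0).$$

The reward is $\phi^\top e_d$. The design places $n/d$ samples at each $q_i$ and at $s_+$. Then $\Sigma=I/d$ and the coverage is $\kappa$.

In the source, $s_+$ and $s_-$ are absorbing. Each $q_i$ moves to $s_+$ or $s_-$ with equal probability. The state $s_0$ stays put with probability $\gamma$, and moves to each of $s_\pm$ with probability $1/(2H)$.

For $\sigma$ uniform on $\{\pm1\}^m$, define

$$P_T(x)=P_S(x)+\tau\,\phi(x)^\top(\sigma,0)\,(\delta_{s_+}-\delta_{s_-}),$$

where $\delta_s$ is the point mass at $s$. This is a kernel if $\tau\le\frac14$ and $\tau\lambda m\le1/(2H)$. A policy with mean action $\bar a$ at $s_0$ has value $\gamma(\frac12+H\tau\lambda\,\bar a^\top\sigma)/(1-\gamma^2)$ there. Its loss is therefore

$$\frac{\gamma}{1+\gamma}H^2\tau\lambda Z\ \ge\ \tfrac13H^2\tau\lambda Z,\qquad Z=m-\bar a^\top\sigma\in[0,2m].\tag{14}$$

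(a) Take $\tau=\sqrt{d/(32n)}$, which is admissible since $n\ge\kappa dH^2$. Flipping $\sigma_i$ changes only the $n/d$ target samples at $q_i$. Each contributes Kullback–Leibler divergence at most $16\tau^2$, for a total of at most $\frac12$. By Pinsker's inequality the total variation is at most $\frac12$, so $\mathbb E[\bar a_i\sigma_i]\le\frac12$.

Thus $\mathbb EZ\ge m/2$. Since $Z\le2m$, we get $\Pr(Z\ge m/4)\ge1/7$. On this event, (14) is at least $H^2\sqrt{\kappa d/n}/96$.

(b) Take $\tau=\beta_0/2$ and apply the change only at $s_0$, where it is admissible. For $\|g\|_\infty\le1$, the function $Dg$ differs from a feature-linear function only at the $q_i$, and by at most $2\tau$. So $\beta\le\beta_0$.

The data are now independent of $\sigma$, so $Z\ge m$ with probability at least $\frac12$. On this event, (14) is at least $H^2\sqrt\kappa\,\beta_0/(6\sqrt2)$.

In both parts, some fixed $\sigma$ attains the probability averaged over $\sigma$. ∎

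#### Proof of Theorem 4

Let $m=d-1$, and write vectors as $(w_0,y)\in\mathbb R\times\mathbb R^m$. Let $\mathcal N$ be a finite set of unit vectors that contains the coordinate vectors and satisfies

$$h(y):=\max_{b\in\mathcal N}b^\top y\ge\|y\|_2/2\quad\text{for all }y.$$

Instances are indexed by $\sigma$ in the cube $\{\pm m^{-1/2}\}^m$. The states are $s_0$, $s_1$, and an absorbing state $z$ with zero features. At $s_0$ there is one action $a_{\sigma'}$ for each point $\sigma'$ of the cube, and two further actions. Action sets can be made equal by duplicating actions other than the $a_{\sigma'}$. The source is as follows.

| Pair | Features | Source successor |
|---|---|---|
| $(s_1,b)$, $b\in\mathcal N$ | $(0,b)$ | $s_1$ or $z$, each with probability $\frac12$ |
| $(s_0,\text{door})$ | $(1,0)$ | $s_1$ |
| $(s_0,\text{quit})$, and $(s_0,a_{\sigma'})$ for $\sigma'\ne\sigma$ | $0$ | $z$ |
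| $(s_0,a_\sigma)$ | $(\frac12,\sigma)$ | $z$ |

The target has reward $\phi^\top(0,\sigma)$ and kernel

$$P_T(x)=P_S(x)+\phi(x)^\top(1,-\sigma/2)\,(\delta_z-\delta_{s_1}).$$

This is a valid kernel, $|r|\le1$, and $\beta=0$. In the target every action at $s_0$ leads to $z$. The action $a_\sigma$ pays $1$ and all others pay $0$.

The pairs $(s_0,\text{door})$ and $(s_1,e_i)$ for $i\le m$ give $\Sigma=I/d$. Since $\|\phi\|_2^2\le5/4$, they have coverage $2d$.

For a task $(w_0,y)$, the optimal source value of $s_1$ is $\frac43h(y)$. The optimal action values at $s_0$ are

$$Q(\text{quit})=0,\qquad Q(\text{door})=w_0+\tfrac23h(y)\ge w_0+\tfrac13\|y\|_2,\qquad Q(a_\sigma)=\tfrac12w_0+\sigma^\top y.$$

If $\sigma^\top y\le\|y\|_2/6$, then $Q(a_\sigma)\le\frac12Q(\text{door})\le\max\{Q(\text{quit}),Q(\text{door})\}$. Break ties in a fixed order that puts quit and door first. The answer to such a query is then the same as in the *null instance*. In that instance every $a_{\sigma'}$ copies quit, and every target action at $s_0$ pays $0$ and leads to $z$.

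Fix the learner's random seed and run it on the null instance. Then draw $\sigma$ uniformly. The run on instance $\sigma$ is identical unless the null run names $a_\sigma$ or makes a query with $\sigma^\top y>\|y\|_2/6$. For each operation, the first event has probability at most $2^{-m}$. By Hoeffding's inequality, the second has probability at most $e^{-m/72}$. An operation can trigger only one of the two.

A $\frac12$-optimal policy must give $a_\sigma$ probability at least $\frac12$. The output of the null run does so for at most two values of $\sigma$. The success probability, averaged over $\sigma$ and the seed, is therefore at most

$$qe^{-m/72}+2\cdot2^{-m}\le(q+2)e^{-m/72}.$$

Some fixed $\sigma$ satisfies the same bound. ∎
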